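\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}

\title{On testing versus comparison of experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy maker observes binary outcomes and probabilistic forecasts at a countable, linearly ordered set of dates. She may test one expert or compare two, in either case by a Borel function of the realized forecasts and outcomes. No restriction is placed on the process that generates the data.

We show that exactly one of the two tasks is feasible, in the following sense. If the dates are well ordered, there is an error-free and reasonable comparison test, and every single-expert test that passes the truth is manipulable. If they are not, as with a track record that extends into the infinite past, both conclusions are reversed. An explicit test then passes every correct expert almost surely and rejects every Borel random strategy, with probability one, on some realization. At the same time, no error-free comparison test is reasonable.

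\medskip
\noindent\emph{Keywords:} forecasting, testing, manipulation, infinite past.\quad \emph{JEL:} C12, C70, C73, D83.
\end{abstract}

\section{Introduction}

The literature on expert testing has two lessons for a policy maker. The first is negative. If a Borel test uses only the forecasts that were actually made, and passes an expert who knows the true process, then a charlatan can pass it as well, whatever the data \citep{Sandroni,Shmaya}. The second is positive. \citet{KS} propose to compare two experts instead of testing one, and show that this can be done with no risk of ranking a correct expert below his rival.

Both lessons come from a model in which forecasting starts on a first day and runs into the future. A policy maker who must choose an expert today is in the opposite position. She holds a long track record, and it ends now. We show that when this record is idealized as infinitely long, both lessons are reversed. In fact the two always stand or fall together. For any countable, linearly ordered set of dates, which we call a \emph{calendar}, two experts can be compared if and only if a single expert cannot be tested.

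Throughout, outcomes are binary and tests are \emph{non-counterfactual}, meaning that the verdict is a Borel function of the realized outcomes and forecasts. We use four standard properties. The first two concern a single expert and the last two concern a pair.

\textbf{Passing the truth} - An expert who announces the true conditional probabilities is rejected with probability zero, whatever the true process is.

\textbf{Manipulable} - A charlatan has a measurable way of randomizing his forecasts that passes, with probability as close to one as he likes, on every realization.

\textbf{Error-free} - A correct expert is almost never ranked below his rival. The test is allowed to be inconclusive.

\textbf{Reasonable} - Within any event that is possible according to the correct expert and impossible according to his rival, the correct expert is ranked first with positive probability.

\subsection{Results}

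Theorem \ref{thm:main} is the dichotomy. On a well-ordered calendar there is an error-free and reasonable comparison test, and every test that passes the truth is manipulable. On every other calendar there is a non-manipulable test that passes the truth, and no error-free comparison test is reasonable. The main work concerns the calendar $\{\ldots,-2,-1\}$.

The single-expert test (Theorem \ref{thm:single}) is a coarse form of calibration. It considers a fixed list of situations, such as ``the last $l$ days, and no more, were dry''. In each of them it checks that the forecast number of rainy days is finite exactly when the actual number is. For every Borel random strategy there is a continuum of realizations on which this test rejects it with probability one.

Comparison fails already for very simple experts (Theorem \ref{thm:compare}). Let Nature toss a fair coin and let one expert always announce $\frac12$. For every error-free comparison test there is a rival who announces $\frac34$ infinitely often, and $\frac12$ otherwise, against whom the test is almost surely inconclusive.

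The standing assumptions matter (Section \ref{sec:role}). A non-measurable charlatan can pass every test that passes the truth. A correct expert can be told from a rival whose total disagreement with him is infinite, provided that the tester knows a lower bound on the growth of this disagreement, or sees counterfactual forecasts. Under the continuum hypothesis, a universally measurable rule can do so as well.

\subsection{Related literature}

\citet{Dawid} shows that a correct forecaster is calibrated, and \citet{FV} show that a charlatan can be calibrated too. Manipulability was extended to richer tests by \citet{Lehrer}, \citet{SSV}, \citet{Sandroni}, \citet{VS} and \citet{OS08}. \citet{Shmaya} proves it for all Borel non-counterfactual tests on the calendar $\{1,2,\ldots\}$.

The known non-manipulable tests give up one of the requirements above. Those of \citet{DF} and \citet{OS09} use counterfactual forecasts. That of \citet{Shmaya} is not Borel. \citet{ASSW} and \citet{SS} restrict the true process, and \citet{FoV} restrict the computational power of the charlatan. We keep these requirements and change only the order of the dates. The realizations on which our charlatan fails are abundant in the sense of Ramsey theory. We do not claim that they form the complement of a first category set, as they do in \citet{OS09}.

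Tests of several experts were introduced by \citet{AW} and \citet{FS}. Our axioms for comparison are those of \citet{KS}, who show that on $\{1,2,\ldots\}$ they essentially single out the \emph{derivative test}, a test based on the limit of the likelihood ratio. A cardinal version appears in \citet{KS2}. Thus the well-ordered half of our dichotomy is known for the usual calendar. To extend manipulability to all countable ordinals we adapt the capacity argument of \citet{Vovk}.

The closest relative of Theorem \ref{thm:compare} is the theorem of \citet{Blackwell} that no Borel function recovers the limit of every $0$--$1$ sequence that converges in probability to a constant. Our tester also faces a statistic that converges in probability. Blackwell's theorem does not apply directly, because she sees the whole record, and its law must make one of the experts correct. Our proof borrows an auxiliary game from \citet{Martin98} and \citet{MS}, and uses finitely additive averages in the spirit of \citet{PS}. Finally, \citet{AFS} study games of perfect information with an infinite past, and \citet{HT} show that the axiom of choice yields paradoxically good predictions from such a past.

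\subsection{Infinite future or infinite past?}

Finite calendars are well ordered, so our results do not circumvent the impossibility of testing with finitely many data. They concern the idealization of a large sample, and there are two natural ways to make it. One fixes the day on which the experts are hired and postpones the verdict. The other fixes the day of the verdict and lets the record recede into the past. Only the second leaves the policy maker any time to act. One might expect the choice between them to be a matter of convenience, but it determines the answer to both basic questions of the theory.

Only the order of the dates is relevant. Forecasts made at the times $\ldots,\frac13,\frac12,1$ form an infinite past within one unit of time.

\section{Model}

A \emph{calendar} is a nonempty, countable, linearly ordered set $\TT$. At each date $t\in\TT$ an outcome $\omega_t\in\Omega=\{0,1\}$ is realized. Just before that, each expert announces a number in $[0,1]$, his probability for the outcome $1$. An element $\omega\in\Omega^{\TT}$ is a \emph{realization}. We write $\G_t$ for the $\sigma$-algebra generated by $(\omega_s)_{s<t}$, and $\N=\{1,2,\ldots\}$.

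A \emph{forecasting strategy} is a family $f=(f_t)_{t\in\TT}$ of $\G_t$-measurable functions $f_t\colon\Omega^{\TT}\to[0,1]$.\footnote{In \citet{KS} a forecast may also depend on the earlier forecasts of the other expert. Once both strategies are fixed, recursive substitution turns them into functions of past outcomes, as here.} It is \emph{correct under} a Borel probability measure $P$ on $\Omega^{\TT}$ if
\[
f_t=P(\omega_t=1\mid\G_t)\quad P\text{-a.s., for all }t\in\TT.
\]
Every $P$ has a correct strategy. When the calendar is not well ordered, a strategy may be correct under several measures.

A \emph{random strategy} is a Borel probability kernel $\omega\mapsto\kappa_\omega$ from $\Omega^{\TT}$ to $[0,1]^{\TT}$ that does not anticipate: for every $t$, the law of the forecasts $(p_s)_{s\le t}$ under $\kappa_\omega$ depends only on $(\omega_s)_{s<t}$. This includes every Borel lottery over forecasting strategies.

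\subsection{Tests}

A \emph{single-expert test} is a Borel set $R\subseteq\Omega^{\TT}\times[0,1]^{\TT}$. An expert whose forecasts are $p$ is rejected at $\omega$ if $(\omega,p)\in R$, and passes otherwise.

A \emph{comparison test} is a Borel function
\[
T\colon\Omega^{\TT}\times[0,1]^{\TT}\times[0,1]^{\TT}\longrightarrow\{0,\tfrac12,1\}.
\]
Its argument $(\omega,p,q)$ is called a \emph{record}. The value $i\in\{0,1\}$ ranks expert $i$ first, and $\frac12$ is inconclusive. The test is \emph{anonymous} if $T(\omega,p,q)=1-T(\omega,q,p)$. For a pair of strategies $f=(f^0,f^1)$ we write $T(\omega,f)=T(\omega,f^0(\omega),f^1(\omega))$.

\subsection{Desired properties}

\begin{defn}
A single-expert test $R$ \emph{passes the truth} if $P(\{\omega:(\omega,f(\omega))\in R\})=0$ whenever $f$ is correct under $P$.
\end{defn}

\begin{defn}
A single-expert test $R$ is \emph{manipulable} if for every $\epsilon>0$ there is a random strategy $\kappa$ with $\kappa_\omega(\{p:(\omega,p)\in R\})\le\epsilon$ for all $\omega$. It \emph{exposes every charlatan} if for every random strategy $\kappa$ there is an $\omega$ at which this probability is $1$.
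\end{defn}

\begin{defn}
A comparison test $T$ is \emph{error-free} if $P(T(\cdot,f)=1-i)=0$ for every pair $f$, every $i\in\{0,1\}$ and every $P$ under which $f^i$ is correct.
\end{defn}

\begin{defn}
A comparison test $T$ is \emph{reasonable} if the following holds for every pair $f$, every $i$, and every $P$ under which $f^i$ is correct. If a Borel set $A$ has $P(A)>0$, and $Q(A)=0$ for every $Q$ under which $f^{1-i}$ is correct, then $P(A\cap\{T(\cdot,f)=i\})>0$.
\end{defn}

When each strategy is correct under exactly one measure, the last two definitions are those of \citet{KS}. Our impossibility result uses only strategies of this kind.

\begin{thm}\label{thm:main}
Let $\TT$ be a calendar.
\begin{enumerate}
\item[(a)] If $\TT$ is well ordered, then there is an anonymous, error-free and reasonable comparison test, and every single-expert test that passes the truth is manipulable.
\item[(b)] If $\TT$ is not well ordered, then no comparison test is both error-free and reasonable, and there is a single-expert test that passes the truth and exposes every charlatan.
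\end{enumerate}
\end{thm}

The proof is completed in Section \ref{sec:well}. In Sections \ref{sec:single}, \ref{sec:compare} and \ref{sec:role} we work with the \emph{past calendar} $\{\ldots,-2,-1\}$ and write $n\in\N$ for the date $-n$. In those sections a larger index means an earlier date, and $\G_n$ is generated by $(\omega_m)_{m>n}$.

\section{The dry-spell test}\label{sec:single}

Call a date rainy if its outcome is $1$, and dry otherwise. Given $\omega$, let
\[
D_0=\{n:\omega_{n+1}=0\},\qquad
D_l=\{n:\omega_{n+1}=\cdots=\omega_{n+l}=0,\ \omega_{n+l+1}=1\}\quad(l\ge1).
\]
Thus $D_0$ consists of the dates that follow a dry day, and $D_l$ of those that follow exactly $l$ dry days. The \emph{dry-spell test} rejects the forecasts $p$ if, for some $l\ge0$, exactly one of the sums
\[
\sum_{n\in D_l}\omega_n,\qquad\sum_{n\in D_l}p_n
\]
is finite. This is a Borel condition, and it is unaffected by changes at finitely many dates.

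The realizations that expose a charlatan are indexed by the infinite sets $X=\{x_1<x_2<\cdots\}\subseteq\N$. Let $\omega(X)$ be dry at the date $n$ if and only if
\[
2^{x_{2j}}-x_{2j-1}<n\le 2^{x_{2j}}\quad\text{for some }j\ge1 .
\]
So the $j$-th most recent dry spell began $2^{x_{2j}}$ days ago and lasted $x_{2j-1}$ days. Since $x_{2j-1}<2^{x_{2j}-1}$, the spells are separated by rainy days.

To see the charlatan's difficulty, note that every spell ends. He must therefore forecast some rain during the spells. But no length occurs twice, so he cannot keep doing this on the $l$-th day for a fixed $l$. He needs a rule that waits longer and longer in the remote spells, and yet does not wait too long. We rule this out with the following theorem.

\medskip
\noindent\textbf{Galvin--Prikry theorem} (\citealp{GP}; \citealp[Theorem 19.11]{Kechris}). \emph{Let $\mathcal B$ be a Borel family of infinite subsets of $\N$. Every infinite $M\subseteq\N$ has an infinite subset $N$ such that either all infinite subsets of $N$ belong to $\mathcal B$, or none does.}

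\begin{thm}\label{thm:single}
On the past calendar, the dry-spell test passes the truth and exposes every charlatan. Moreover, for every random strategy $\kappa$, every infinite $M\subseteq\N$ has an infinite subset $N$ such that $\kappa$ is rejected with probability one at $\omega(X)$ for all infinite $X\subseteq N$.
\end{thm}

\begin{proof}
\textbf{Part 1 - the test passes the truth:} Let $f$ be correct under $P$, put $p=f(\omega)$ and fix $l$. Let $O_n$ and $E_n$ be the sums of $\omega_m$ and of $p_m$, respectively, over the $m\le n$ that belong to $D_l$. The event $\{m\in D_l\}$ is in $\G_m$, and for $c>0$,
\[
\E[c^{\omega_m}\mid\G_m]=1+(c-1)p_m\le e^{(c-1)p_m}.
\]
Conditioning successively on $\G_1,\G_2,\ldots,\G_n$ gives $\E[c^{O_n}e^{-(c-1)E_n}]\le1$. By Fatou's lemma,
\[
\liminf_{n\to\infty}c^{O_n}e^{-(c-1)E_n}<\infty\quad P\text{-a.s.}
\]
Taking $c=2$ excludes the case in which $O_n\to\infty$ while $E_n$ is bounded. Taking $c=\frac12$ excludes the opposite case.

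\textbf{Part 2 - the test exposes every charlatan:} Fix $\kappa$. For an infinite set $X$ define
\[
A_X=\Big\{p:\ \lim_{j\to\infty}p_{2^{x_{2j}}-l}=0\text{ for every }l\ge1\Big\},\qquad
g(X)=\int_{A_X}\sum_{l=1}^{x_1}p_{2^{x_2}-l}\,d\kappa_{\omega(X)}(p).
\]
The function $g$ is Borel. For every $j\ge1$ and every integer $1\le c\le x_{2j-1}$ we have
\begin{equation}\label{eq:shift}
g(\{c,x_{2j},x_{2j+1},\ldots\})=\int_{A_X}\sum_{l=1}^{c}p_{2^{x_{2j}}-l}\,d\kappa_{\omega(X)}(p).
\end{equation}
Indeed, let $X'$ be the set on the left and let $n=2^{x_{2j}}-c$. Then $A_{X'}=A_X$, and both this event and the integrand depend only on $(p_m)_{m\ge n}$. The realizations $\omega(X')$ and $\omega(X)$ agree at all $m>n$. Since $\kappa$ does not anticipate, \eqref{eq:shift} follows.

Let $\epsilon>0$. There is no infinite $X$ such that $g\ge\epsilon$ on all its infinite subsets. To see this, take $c=x_1$ in \eqref{eq:shift} and let $j\to\infty$. The right side tends to zero by bounded convergence. Hence, by the Galvin--Prikry theorem, there are infinite sets $M\supseteq N_1\supseteq N_2\supseteq\cdots$ such that $g<2^{-j}$ on all infinite subsets of $N_j$. Choose $N=\{n_1<n_2<\cdots\}$ with $n_j\in N_j$.

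Let $X\subseteq N$ be infinite. At $\omega(X)$ we have
\[
D_0=\{2^{x_{2j}}-l:\ j\ge1,\ 1\le l\le x_{2j-1}\},\qquad
D_l=\{2^{x_{2j}}-l:\ x_{2j-1}\ge l\}\quad(l\ge1).
\]
The set $D_0$ contains infinitely many rainy dates, and each other $D_l$ contains at most one. If $p\notin A_X$, then $\sum_{n\in D_l}p_n=\infty$ for some $l\ge1$, and $p$ is rejected. On the other hand, $\{x_{2j-1},x_{2j},\ldots\}\subseteq N_j$, so \eqref{eq:shift} with $c=x_{2j-1}$ gives
\[
\int_{A_X}\sum_{n\in D_0}p_n\,d\kappa_{\omega(X)}(p)=\sum_{j\ge1}g(\{x_{2j-1},x_{2j},\ldots\})\le1 .
\]
Thus $\sum_{n\in D_0}p_n<\infty$ for almost every $p\in A_X$, and these forecasts are rejected too.
\end{proof}

\section{The impossibility of comparison}\label{sec:compare}

Let expert $0$ always announce $\frac12$. Expert $1$ announces $\frac34$ on certain dates, called \emph{disputed}, and $\frac12$ on the others.

\begin{defn}
A \emph{schedule} is a sequence $a=(a_n)$ of functions $a_n\colon\Omega^{\N}\to\{0,1\}$ with the following property: $\N$ can be partitioned into finite intervals so that $a_n$ depends only on the outcomes $\omega_m$ with $m>n$ in the interval that contains $n$. A schedule is \emph{persistent} if $a_n\equiv1$ for infinitely many $n$.
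\end{defn}

Let $f^a$ be the pair of strategies whose forecasts at date $n$ are $\frac12$ and $\frac12+\frac14a_n$. By the chain rule, each of them is correct under exactly one measure. For expert $0$ this is the fair coin measure $P_0$. For expert $1$ it is a measure $P_1^a$ under which the outcomes in different intervals are independent.

If $a$ is persistent then $P_0$ and $P_1^a$ are mutually singular. Indeed, choose infinitely many dates with $a_n\equiv1$, in distinct intervals. Their outcomes are IID, with mean $\frac12$ under $P_0$ and $\frac34$ under $P_1^a$. A tester who knew the schedule could therefore decide easily. The record, however, does not show which disputes were fixed in advance.

\begin{thm}\label{thm:compare}
Let $T$ be a comparison test on the past calendar such that $P_1^a(T(\cdot,f^a)=0)=0$ for every schedule $a$. Then there is a persistent schedule $a$ with
\[
P_0(T(\cdot,f^a)=0)=0 .
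\]
In particular, every error-free test is $P_0$-almost surely inconclusive for some persistent schedule, and so it is not reasonable.
\end{thm}

The proof has two ingredients. We first arrange that the outcomes of the disputes look alike whichever expert is correct. We then show that the dates of the disputes do not help.

\subsection{The outcomes of the disputes}

A \emph{word} is a finite sequence of outcomes in chronological order, and $|u|$ is the length of the word $u$. A \emph{stopping rule for the $\theta$-coin} tosses a coin of bias $\theta$ at least once. After each toss it decides whether to stop, using the results so far and an independent random seed. Its \emph{output} is the word of results. The next lemma is a form of rejection sampling.

\begin{lem}\label{lem:sample}
Let $\rho$ be a finitely supported distribution on words and let $\theta,\delta\in(0,1)$. There are a finitely supported distribution $\rho'$ on words and a stopping rule for the $\theta$-coin, with a bounded number of tosses, such that the distribution of the output is at least $1-\delta$ times that of the concatenation $u'u$, where $u'\sim\rho'$ and $u\sim\rho$ are independent.
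\end{lem}

\begin{proof}
Let $\theta[w]>0$ be the probability that $|w|$ tosses spell the word $w$, and let $c=\sum_w\rho(w)/\theta[w]$. Toss once, and then perform independent trials. In a trial, use the seed to draw a word $w$ with probability $\rho(w)/(c\,\theta[w])$, toss $|w|$ times, and declare success if the results spell $w$. Stop at the first success.

A trial succeeds with the word $w$ with probability $\rho(w)/c$. Hence the successful word $u$ has distribution $\rho$, and it is independent of the word $u'$ formed by all the tosses before it. Choose $L$ with $\Pr(|u'|\le L)\ge1-\delta$, and let $\rho'$ be the distribution of $u'$ given $|u'|\le L$. Finally, cut the rule off after $L+\max\{|w|:\rho(w)>0\}$ tosses. On the event $|u'|\le L$ this does not change the output.
\end{proof}

Let $\rho_0$ be concentrated on the empty word. For $k=0,1,2,\ldots$ apply Lemma \ref{lem:sample} to $\rho_k$, with $\delta=2^{-k-1}$ and with
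\[
\theta=\tfrac12\ \text{ for even }k,\qquad\theta=\tfrac34\ \text{ for odd }k .
\]
This yields a distribution $\rho_{k+1}$ and a stopping rule $\tau_k$ that makes at most $\ell_k$ tosses. Let $u=(u_k)_{k\ge0}$ be independent words with $u_k\sim\rho_k$, so that $|u_{k+1}|+|u_k|\le\ell_k$. The sequence $\cdots u_3u_2u_1$ can now be read in two ways:
\[
\cdots(u_5u_4)(u_3u_2)(u_1)\qquad\text{and}\qquad\cdots(u_6u_5)(u_4u_3)(u_2u_1).
\]
On the left, each bracket is a run of fair tosses that was stopped at a well-chosen moment. On the right, each bracket is such a run of biased tosses. Either expert can thus explain the stretches that favor his rival as lucky streaks.

Formally, fix $i\in\{0,1\}$ and run the rules $\tau_k$, $k=i,i+2,\ldots$, independently. The joint distribution of their outputs is at least $\prod_{k\ge0}(1-2^{-k-1})>0$ times that of $(u_{k+1}u_k)_{k=i,i+2,\ldots}$. Therefore
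\begin{equation}\label{eq:dom}
\text{every almost sure property of these outputs holds almost surely for }(u_{k+1}u_k)_{k=i,i+2,\ldots}.
\end{equation}

\subsection{The dates of the disputes}

An \emph{$i$-plan} is a sequence $M=(M_k)_{k=i,i+2,\ldots}$ of subsets of $\N$ with $|M_k|=\ell_k$ and $\max M_k<\min M_{k+2}$. It reserves the dates in $M_k$ for the rule $\tau_k$, which uses them from the earliest onward.

For $k\ge1$ let $Z_k$ be the countable set of pairs $(w,d)$ with $\rho_k(w)>0$ and $d\in\N^{|w|}$. Let $Z=\prod_{k\ge1}Z_k$, with the product of the discrete topologies. An $i$-plan $M$ and the words $u$ determine a point
\[
z(M,u)=(u_k,d_k)_{k\ge1}\in Z
\]
as follows. For $k=i,i+2,\ldots$, list $M_k$ in increasing order. Let $d_{k+1}$ be the last $|u_{k+1}|$ entries of the list, and let $d_k$ be the $|u_k|$ entries just before them. These are the dates occupied by $u_{k+1}$ and $u_k$ when $\tau_k$ outputs $u_{k+1}u_k$. The next lemma says that no Borel set separates the $0$-plans from the $1$-plans.

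\begin{lem}\label{lem:dates}
Let $C\subseteq Z$ be Borel. Either there is a $0$-plan $M$ with $\Pr(z(M,u)\in C)<1$, or there is a $1$-plan $M$ with $\Pr(z(M,u)\in C)>0$.
\end{lem}

The proof of Lemma \ref{lem:dates} is in Appendix \ref{app}. We now turn to Theorem \ref{thm:compare}.

\begin{proof}[Proof of Theorem \ref{thm:compare}]
Let $B$ be the set of pairs $(x,\omega)\in\{0,1\}^{\N}\times\Omega^{\N}$ such that $T=0$ on the record with outcomes $\omega$ and forecasts $p_n=\frac12$, $q_n=\frac12+\frac14x_n$. Let $B^*$ be the Borel set of pairs that differ from a member of $B$ at finitely many dates. For a schedule $a$ put $B^*_a=\{\omega:(a(\omega),\omega)\in B^*\}$.

\textbf{Step 1 - $P_1^a(B^*_a)=0$ for every schedule:} Fix $n$ and $x',\omega'\in\{0,1\}^n$. Let $A$ be the event that $(a(\omega),\omega)$ belongs to $B$ after its first $n$ coordinates are replaced by $(x',\omega')$. Let $a'$ be the schedule with $a'_m\equiv x'_m$ for $m\le n$ and $a'_m=a_m$ for $m>n$. The measures $P_1^{a}$ and $P_1^{a'}$ agree on $\G_n$, which contains $A$. Given $\G_n$, the outcomes $\omega'$ have $P_1^{a'}$-probability at least $4^{-n}$. Hence
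\[
P_1^a(A)\le4^n\,P_1^{a'}(T(\cdot,f^{a'})=0)=0 .
\]
The set $B^*_a$ is a countable union of such events.

\textbf{Step 2 - $P_0(B^*_a)=0$ for some persistent schedule:} The set $B^*_a$ is a tail event, so $P_0(B^*_a)\in\{0,1\}$ by Kolmogorov's law. Suppose, to the contrary, that $P_0(B^*_a)=1$ for all persistent schedules.

Consider $z=(w_k,d_k)_{k\ge1}\in Z$ for which the concatenation $d_1d_2\cdots$ is strictly increasing. Let $x$ be the indicator of the dates that occur in it. Let $\omega$ spell each $w_k$, in chronological order, on the dates in $d_k$, and let the other outcomes be independent fair tosses. Define $\varphi(z)$ as the probability that $(x,\omega)\in B^*$. For all other $z$ put $\varphi(z)=0$. The function $\varphi$ is Borel.

Fix an $i$-plan $M$, and draw independent seeds for the rules $\tau_k$, $k=i,i+2,\ldots$. Declare a date of $M_k$ disputed if $\tau_k$, fed with the outcomes at the earlier dates of $M_k$, has not yet stopped. No other date is disputed. For each value of the seeds this is a schedule $a$. It is persistent, because the date $\max M_k$ is always disputed.

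Now draw $\omega$ from $P_0$ if $i=0$, and from $P_1^a$ if $i=1$. In either case each $\tau_k$ is fed with the coin for which it was designed. Given the outputs, the undisputed outcomes are independent fair tosses. By Fubini's theorem, $(a(\omega),\omega)\in B^*$ with probability one if $i=0$ (by our supposition), and with probability zero if $i=1$ (by Step 1). So the conditional probability of $B^*$, given the outputs, equals $1-i$ almost surely. When the outputs are $(u_{k+1}u_k)_k$, this conditional probability is $\varphi(z(M,u))$. By \eqref{eq:dom},
\[
\varphi(z(M,u))=1-i\quad\text{almost surely, for every $i$-plan }M .
\]
This contradicts Lemma \ref{lem:dates} for $C=\{\varphi=1\}$.

Since $\{T(\cdot,f^a)=0\}\subseteq B^*_a$, the first assertion follows. If $T$ is error-free then also $P_0(T(\cdot,f^a)=1)=0$. Finally, there is a set $A$ with $P_0(A)=1$ and $P_1^a(A)=0$, and this set shows that $T$ is not reasonable.
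\end{proof}

\section{Well-ordered calendars}\label{sec:well}

We identify a well-ordered calendar with a countable ordinal $\alpha$, and let $\G_\alpha$ be the Borel $\sigma$-algebra. Each strategy $f$ is now correct under exactly one measure $P^f$. For existence, take independent uniform variables $\eta_t$ and set recursively $\omega_t=1$ if and only if $\eta_t<f_t(\omega)$. Uniqueness on $\G_\beta$ follows by induction on $\beta\le\alpha$.

\subsection{Comparison}

The derivative test extends to this setting with little change.

\begin{prop}\label{prop:derivative}
Every well-ordered calendar admits an anonymous, error-free and reasonable comparison test.
\end{prop}

\begin{proof}
For each limit ordinal $\lambda\le\alpha$ fix a sequence $\lambda_k\uparrow\lambda$. Write $p_t[1]=p_t$ and $p_t[0]=1-p_t$, and similarly for $q_t$. Given a record, define
\[
\pi_0=\tfrac12,\qquad
\pi_{t+1}=\frac{\pi_t\,p_t[\omega_t]}{\pi_t\,p_t[\omega_t]+(1-\pi_t)\,q_t[\omega_t]},\qquad
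\pi_\lambda=\lim_k\pi_{\lambda_k},
\]
with the value $\frac12$ whenever an expression is undefined. Let $T=0$ if $\pi_\alpha=1$, let $T=1$ if $\pi_\alpha=0$, and let $T=\frac12$ otherwise. This test is Borel and anonymous.

Fix a pair $f$ and put $\mu=P^{f^0}+P^{f^1}$. By induction, $\pi_\beta$ is a density of $P^{f^0}$ with respect to $\mu$ on $\G_\beta$. The successor step is Bayes' rule and the limit step is martingale convergence. Hence $P^{f^0}(\pi_\alpha=0)=0$. Moreover, if $P^{f^1}(A)=\int_A(1-\pi_\alpha)\,d\mu=0$, then $T=0$ almost everywhere on $A$. Together with the symmetric statements, this gives both properties.
\end{proof}

\subsection{Manipulation}

Fix $\epsilon>0$ and numbers $\epsilon_t>0$ with $\sum_{t<\alpha}\epsilon_t\le\epsilon/2$. For each $t$ choose a finite grid $G_t\subseteq[0,1]$ that contains $0$ and $1$ and has gaps of at most $\epsilon_t$. Let $H=\prod_{t<\alpha}(G_t\times\Omega)$ be the compact space of forecasts and outcomes on these grids.

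\begin{defn}
A \emph{capital process} is a family $S=(S_\beta)_{\beta\le\alpha}$ of Borel functions $S_\beta\colon H\to[0,1]$, where $S_\beta$ depends only on the dates before $\beta$, such that
\begin{align}
p\,S_{t+1}(h,p,1)+(1-p)\,S_{t+1}(h,p,0)&\le S_t(h),\label{eq:C1}\\
S_\lambda&\le\liminf_{\beta\uparrow\lambda}S_\beta\label{eq:C2}
\end{align}
for every date $t$, every history $h$ before $t$, every $p\in G_t$ and every limit ordinal $\lambda\le\alpha$. For $A\subseteq H$, let $\gamma(A)$ be the infimum of $S_0$ over the capital processes with $S_\alpha=1$ on $A$.
\end{defn}

In other words, $\gamma(A)$ is the initial wealth that a gambler needs, betting at the expert's odds, in order to end with one unit whenever $A$ occurs.

\begin{lem}\label{lem:capacity}
If $R$ passes the truth, then $\gamma(R\cap H)=0$.
\end{lem}

The proof of Lemma \ref{lem:capacity} is in Appendix \ref{app}. The charlatan now only has to keep this gambler poor, which he does by the method of \citet{VS}.

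\begin{thm}\label{thm:manip}
On a well-ordered calendar, every single-expert test that passes the truth is manipulable.
\end{thm}

\begin{proof}
By Lemma \ref{lem:capacity} there is a capital process with $S_0\le\epsilon/2$ and $S_\alpha=1$ on $R\cap H$. At date $t$, after the history $h$, put $\Delta(p)=S_{t+1}(h,p,1)-S_{t+1}(h,p,0)\in[-1,1]$. By \eqref{eq:C1},
\[
S_{t+1}(h,p,y)\le S_t(h)+(y-p)\Delta(p),\qquad y\in\{0,1\}.
\]
If $\Delta(0)\le0$, announce $0$. Otherwise, if $\Delta(1)\ge0$, announce $1$. In these cases the last term is not positive. In the remaining case take the first adjacent grid points $p'<p''$ with $\Delta(p')>0\ge\Delta(p'')$, and randomize between them so that $\E\Delta(p)=0$. Then for both values of $y$,
\[
\E[(y-p)\Delta(p)]=\E[(p'-p)\Delta(p)]\le\epsilon_t .
\]
With independent seeds at the different dates, transfinite recursion turns these choices into a random strategy. Fix any $\omega$. Induction on $\beta$ gives $\E S_\beta\le S_0+\sum_{t<\beta}\epsilon_t$, where the limit step uses \eqref{eq:C2} and Fatou's lemma. The probability of rejection at $\omega$ is therefore at most $\E S_\alpha\le\epsilon$.
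\end{proof}

\subsection{The dichotomy}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (a) is Proposition \ref{prop:derivative} together with Theorem \ref{thm:manip}. For part (b), choose dates $t_1>t_2>\cdots$ in $\TT$. They form a copy of the past calendar.

Apply the dry-spell test to the outcomes and forecasts at these dates. Part 1 of the proof of Theorem \ref{thm:single} holds with $\G_{t_n}$ in place of $\G_n$, so this test passes the truth. When the outcomes at all other dates are fixed at $0$, a random strategy on $\TT$ induces a random strategy on the past calendar. Hence the test exposes every charlatan.

Finally, a comparison test on $\TT$ induces one on the past calendar, by setting all outcomes and forecasts outside $\{t_1,t_2,\ldots\}$ to $0$. Extend strategies and measures to $\TT$ in the same way. The measures under which an extended strategy is correct are exactly the extensions of those under which the original one is. So an error-free and reasonable test on $\TT$ would induce such a test on the past calendar, contrary to Theorem \ref{thm:compare}.
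\end{proof}

\section{The role of the assumptions}\label{sec:role}

We return to the past calendar. On the usual calendar the axiom of choice helps the tester \citep{Shmaya}. Here it helps the charlatan, for the reason familiar from \citet{HT}.

\begin{prop}\label{prop:choice}
There is a deterministic, non-anticipating rule, which is not Borel, that passes at every realization every single-expert test that passes the truth.
\end{prop}

\begin{proof}
Call two realizations equivalent if they differ at finitely many dates. For each equivalence class $C$, which is countable, choose a probability $P_C$ on $C$ that charges every point. For $\omega\in C$, let the forecast at date $n$ be the $P_C$-probability of the outcome $1$ given $(\omega_m)_{m>n}$. These outcomes determine $C$, so the rule does not anticipate.

The rule that agrees with this one on $C$, and announces $\frac12$ elsewhere, is a forecasting strategy that is correct under $P_C$. It therefore passes at every point of $C$, and so does the original rule.
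\end{proof}

We next ask what a tester needs in order to compare. Measure the disagreement over the last $n$ dates by
\[
V_n=\sum_{m\le n}\Big(1-\sqrt{p_mq_m}-\sqrt{(1-p_m)(1-q_m)}\Big),
\]
and let $E_\infty$ be the set of records with $V_n\to\infty$. A rule is \emph{decisive on} a set of records $E$ if, whenever expert $i$ is correct, it gives the verdict $i$ almost everywhere on $E$. By Theorem \ref{thm:compare}, no error-free comparison test is decisive on $E_\infty$.

\begin{prop}\label{prop:escape}
On the past calendar:
\begin{enumerate}
\item[(a)] For every sequence $r_n\to\infty$ there is an error-free comparison test that is decisive on $\{V_n\ge r_n\text{ for all large }n\}$.
\item[(b)] There is an error-free rule, decisive on $E_\infty$, that uses counterfactual forecasts. For each pair of strategies it is a Borel function of $\omega$.
\item[(c)] Under the continuum hypothesis there is an error-free rule, decisive on $E_\infty$, that is a universally measurable function of the record.
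\end{enumerate}
\end{prop}

The proof is in Appendix \ref{app}. Part (c) follows the idea behind Mokobodzki's medial limits \citep{Meyer}.

Part (a) implies that no error-free test on the past calendar is best. Given such a test, take the persistent schedule of Theorem \ref{thm:compare}. Its fixed disputes provide a sequence $r_n\to\infty$ with $V_n\ge r_n$. Consulting the test of part (a) whenever the given test is inconclusive yields an error-free test that is strictly more decisive.

\section{Summary}

For Borel non-counterfactual tests of binary forecasts on a countable calendar, the possibility of comparing two experts and the impossibility of testing one are equivalent. Both hold exactly when the calendar is well ordered. In that case the tester can update a likelihood ratio from the first date onward, and the charlatan can compute his defense in the same way. With an infinite past, each of these recursions loses its starting point.

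Two questions remain open for the past calendar. We do not know whether a test that passes the truth can expose every charlatan outside a first category set of realizations. We also do not know whether Proposition \ref{prop:escape}(c) holds without additional set-theoretic assumptions.

\appendix
\section{Missing proofs}\label{app}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:dates}}]
Fix a nonprincipal ultrafilter on $\N$. In this proof, all limits over dates are taken along it. For a bounded function $g$ on $Z_k$ put
\[
I_k(g)=\sum_w\rho_k(w)\lim_{m_1}\cdots\lim_{m_{|w|}}g\big(w,(m_1,\ldots,m_{|w|})\big).
\]
The functional $I_k$ is linear and monotone, and $I_k(1)=1$.

\textbf{Step 1 - an auxiliary game:} We claim that there are a set $C'\in\{C,Z\setminus C\}$ and a $[0,1]$-valued function $F$ on the finite sequences $(z_1,\ldots,z_k)\in Z_1\times\cdots\times Z_k$, $k\ge0$, such that $F(\emptyset)=\frac12$ and
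\begin{gather}
I_k(F(s,\cdot))\le F(s)+2^{-k-3}\quad\text{for every $s$ of length }k-1,\label{eq:F1}\\
F(z_1,\ldots,z_k)=1\quad\text{for all large $k$, whenever }z\in C'.\label{eq:F2}
\end{gather}
We use the game of \citet{Martin98}. Let $c_0=\frac12$. In round $k$, player I chooses $g_k\colon Z_k\to[0,1]$ with $I_k(g_k)\ge c_{k-1}$. Player II then chooses $z_k\in Z_k$ with $g_k(z_k)>0$, and we set $c_k=g_k(z_k)$. Player I wins if $(z_1,z_2,\ldots)\in C$. Both players always have a legal move. Martin's theorem states that a game of perfect information on a pruned tree over any discrete set, with a Borel winning set, is determined \citep[Theorem 20.5]{Kechris}. So one of the players has a winning strategy.

Suppose that player I has one. Let $F(z_1,\ldots,z_k)=1-c_k$ if $z_1,\ldots,z_k$ are legal replies to this strategy, and let $F=1$ otherwise. If $s$ is legal and the strategy answers it with $g$, then $F(s,\cdot)=1-g$. This gives \eqref{eq:F1}, which is trivial for illegal $s$. Every $z\notin C$ has an illegal initial segment, so \eqref{eq:F2} holds with $C'=Z\setminus C$.

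Suppose that player II has one. To some sequences $s$ we recursively attach a finite play that follows this strategy and in which the moves of II are $s$. For these $s$ let $F(s)$ be the last value of $c$ in the attached play, and let $F(s)=1$ for all other $s$. The empty play is attached to $\emptyset$.

Let $s$ have length $k-1$ and an attached play. For $z\in Z_k$, let $\psi(z)$ be the infimum of $g(z)$ over the legal moves $g$ to which II replies with $z$. If there is no such move, put $\psi(z)=1$ and attach nothing to $(s,z)$ or to its extensions. Otherwise choose such a move with $g(z)\le\psi(z)+2^{-k-3}$, and attach the extended play to $(s,z)$. In both cases $F(s,z)\le\psi(z)+2^{-k-3}$.

If $I_k(\psi)>F(s)$, then $g=\max(\psi-\eta,0)$ is legal for a small $\eta>0$. The reply $z$ to this move has $g(z)>0$, hence $g(z)<\psi(z)$, contrary to the definition of $\psi$. Thus $I_k(\psi)\le F(s)$, and \eqref{eq:F1} follows. If all initial segments of a point $z\in Z$ have attached plays, then these form a play won by II, so $z\notin C$. Hence \eqref{eq:F2} holds with $C'=C$.

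\textbf{Step 2 - choosing the plan:} Let $i=0$ if $C'=C$, and $i=1$ otherwise. We choose $M_i,M_{i+2},\ldots$ in turn. Write $(z_1,z_2,\ldots)=z(M,u)$. Suppose that the sets preceding $M_k$ have been chosen. Then $s=(z_1,\ldots,z_{k-1})$ is already defined, takes finitely many values, and is independent of $(u_k,u_{k+1})$. For $k=0$ the sequence $s$ is empty, and $z_0$ and $I_0$ are omitted below.

For a list $m=(m_1,\ldots,m_{\ell_k})\in\N^{\ell_k}$, form $d_k$ and $d_{k+1}$ from its last $|u_k|+|u_{k+1}|$ entries as in the definition of $z(M,u)$, and put $\Phi(m)=\E F(s,z_k,z_{k+1})$. This expectation is a finite sum, so it commutes with limits along the ultrafilter. In each term the unused entries of $m$ play no role, and the entries of $d_k$ precede those of $d_{k+1}$. Therefore
\[
\lim_{m_1}\cdots\lim_{m_{\ell_k}}\Phi(m)
=\E\Big[I_k\big(z\mapsto I_{k+1}(F(s,z,\cdot))\big)\Big].
\]
By \eqref{eq:F1}, this exceeds $\E F(s)$ by at most the sum of $2^{-j-3}$ over the $j\ge1$ in $\{k,k+1\}$. Every set in the ultrafilter is infinite. So we can successively choose $m_1<\cdots<m_{\ell_k}$, larger than all dates chosen before, such that $\Phi(m)$ exceeds the iterated limit by less than $2^{-k-4}$. Let $M_k=\{m_1,\ldots,m_{\ell_k}\}$.

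Adding up the errors, we obtain for all $k=i,i+2,\ldots$,
\[
\E F(z_1,\ldots,z_{k+1})\le\tfrac12+\sum_{j\ge1}2^{-j-3}+\sum_{j\ge0}2^{-j-4}=\tfrac34 .
\]
By \eqref{eq:F2} and Fatou's lemma, $\Pr(z(M,u)\in C')\le\frac34$. This proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:capacity}}]
We follow the plan of \citet{Vovk}. Choquet's theorem states the following \citep[Theorem 30.13]{Kechris}. Let $\gamma$ be a finite monotone function on the subsets of a compact metrizable space, continuous along increasing sequences of sets and along decreasing sequences of compact sets. Then $\gamma(A)=\sup\{\gamma(K):K\subseteq A\text{ compact}\}$ for every Borel set $A$.

\textbf{Step 1 - compact sets:} Call a probability $\mu$ on $H$ \emph{truthful} if $\int_C(\omega_t-p_t)\,d\mu=0$ for every $t$ and every clopen set $C$ that depends only on $p_t$ and on the dates before $t$. Equivalently, $p_t$ is the conditional probability of $\omega_t=1$ given these coordinates. The truthful measures form a nonempty, weakly compact set. For a Borel set $A$, let $v(A)$ be the supremum of $\mu(A)$ over this set.

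If $S$ is a capital process and $\mu$ is truthful, then $\int S_\beta\,d\mu\le S_0$ by induction on $\beta$, with Fatou's lemma at limits. Hence $v\le\gamma$. A clopen set $C$ depends on finitely many dates. Backward induction over these dates, maximizing the left side of \eqref{eq:C1} over $p$, gives a capital process that ends at the indicator of $C$ and is constant at all other steps. The maximizing forecasts define a truthful $\mu$ with $\mu(C)=S_0$. So $\gamma=v$ on clopen sets.

If compact sets $K_n$ decrease to $K$, then $v(K_n)\downarrow v(K)$. Indeed, a weak limit point of nearly maximizing measures gives each $K_n$ mass at least $\lim_m v(K_m)$. Every compact subset of $H$ is a decreasing intersection of clopen sets. It follows that $\gamma=v$ on compact sets, and that $\gamma$ is continuous along decreasing sequences of them.

\textbf{Step 2 - increasing unions:} Let $A_n\uparrow A$ and $c>\sup_n\gamma(A_n)$. Choose capital processes $S^n$ with $S^n_0\le c$ and $S^n_\alpha=1$ on $A_n$. Put
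\[
U^n_\beta=\inf_{m\ge n}S^m_\beta,\qquad U_\beta=\sup_nU^n_\beta .
\]
Then $U$ is Borel, satisfies \eqref{eq:C1}, and has $U_0\le c$ and $U_\alpha=1$ on $A$. It may violate \eqref{eq:C2}. Every point at which it does so, for a limit ordinal $\lambda$, belongs to one of the countably many sets
\[
\Gamma=\Gamma(\lambda,n,a,b)=\Big\{\liminf_{\beta\uparrow\lambda}U^n_\beta<a,\ \ U^n_\lambda>b\Big\},\qquad 0<a<b<1\text{ rational}.
\]
We repair this with the upcrossing argument of \citet{SVT}. Fix such a set and an integer $J\ge1$. We construct a capital process $W$ with $W_0=(a/b)^J$ which, on $\Gamma$, equals $1$ from some ordinal below $\lambda$ onward.

Let $w_j=(a/b)^{J-j}$ and $\beta_0=0$. For $j=0,\ldots,J-1$, let $\sigma_j$ be the first $\beta\ge\beta_j$ with $U^n_\beta<a$. Let $m\ge n$ be the least index with $S^m_{\sigma_j}<a$, and let $\beta_{j+1}$ be the first $\beta>\sigma_j$ with $S^m_\beta>b$. Define
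\[
W_\beta=\begin{cases}
w_j,&\beta_j\le\beta\le\sigma_j,\\
w_jS^m_\beta/a,&\sigma_j<\beta<\beta_{j+1},\\
1,&\beta\ge\beta_J .
\end{cases}
\]
If one of these ordinals does not exist, the current phase lasts forever. The functions $W_\beta$ are Borel, take values in $[0,1]$, and depend only on the dates before $\beta$. We have $W_\beta\ge w_jS^m_\beta/a$ for $\sigma_j\le\beta<\beta_{j+1}$, and $W_\beta\le w_jS^m_\beta/a$ for $\sigma_j<\beta\le\beta_{j+1}$. Since there are finitely many phases, $W$ inherits \eqref{eq:C1} and \eqref{eq:C2} from the processes $S^m$. On $\Gamma$, all the ordinals $\sigma_j$ and $\beta_{j+1}$ exist and lie below $\lambda$. For $\sigma_j$ this follows from the first condition defining $\Gamma$. For $\beta_{j+1}$ it follows from
\[
\liminf_{\beta\uparrow\lambda}S^m_\beta\ge S^m_\lambda\ge U^n_\lambda>b .
\]

Let $\eta>0$. Choose one such process $W^\Gamma$ for each quadruple $(\lambda,n,a,b)$, with initial values summing to at most $\eta$, and put $S=\min(1,U+\sum_\Gamma W^\Gamma)$. This satisfies \eqref{eq:C1}. Where $U$ satisfies \eqref{eq:C2} at $\lambda$, so does $S$, by Fatou's lemma for sums. Where it does not, $S$ equals $1$ on a final segment below $\lambda$, and \eqref{eq:C2} holds again. Thus $\gamma(A)\le c+\eta$, and so $\gamma(A)=\sup_n\gamma(A_n)$.

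\textbf{Step 3 - conclusion:} By Choquet's theorem and Step 1, $\gamma(R\cap H)\le v(R\cap H)$. Let $\mu$ be truthful, and fix Borel versions of the conditional laws of $p_t$ given the history before $t$. Let $\xi=(\xi_t)$ be independent uniform variables. Define recursively a forecasting strategy $f^\xi$ that announces at each date $t$ the $\xi_t$-quantile of this conditional law. Draw $\xi$, and then draw $\omega$ from $P^{f^\xi}$. The resulting forecasts and outcomes have the same one-step conditional laws as $\mu$, so by transfinite induction their law is $\mu$. For each $\xi$, the strategy $f^\xi$ is rejected with $P^{f^\xi}$-probability zero. Hence $\mu(R\cap H)=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:escape}}]
Let $L^i_n$ be the product, over $m\le n$, of the probabilities that expert $i$ gave to the realized outcomes $\omega_m$. For a sequence of positive integers $w=(n_k)$, let
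\[
E_w=\{V_{n_k}\ge k\text{ for all large }k\}\subseteq E_\infty .
\]
Let $T_w=i$ if the record is in $E_w$ and $L^i_{n_k}>L^{1-i}_{n_k}$ for all large $k$. Let $T_w=\frac12$ otherwise.

Suppose that expert $i$ is correct under $P$. Then $L^i_n>0$ almost surely. Put $Y_n=e^{V_n}(L^{1-i}_n/L^i_n)^{1/2}$. If $v_m$ is the $m$-th term of $V_n$, then the $m$-th factor of $Y_n$ has conditional expectation $(1-v_m)e^{v_m}\le1$ given $\G_m$. Therefore
\begin{equation}\label{eq:hell}
\E[Y_n\mid\G_n]\le1 .
\end{equation}
By the Borel--Cantelli lemma, almost surely $Y_{n_k}\le k^2$ for all large $k$. On $E_w$ this gives $L^{1-i}_{n_k}/L^i_{n_k}\le k^4e^{-2k}<1$ for all large $k$. So $T_w$ is error-free and decisive on $E_w$.

(a) Choose $n_k\ge k$ with $r_{n_k}\ge k$, and use $T_w$.

(b) Fix a pair $f$. For $m\ge n$, consider the probability that $V_n<k$ when the outcomes before date $m$ are those of $\omega$, and the outcomes at the dates $m,\ldots,1$ are drawn afresh according to $f^i$. Let $\phi^i_{n,k}(\omega)$ be its upper limit as $m\to\infty$. This function is measurable with respect to $\G_\infty=\bigcap_m\G_m$. Let $n^i_k(\omega)$ be the least $n$ with $\phi^i_{n,k}(\omega)\le2^{-k}$, or $1$ if there is none. Apply $T_w$ with $n_k=\max(n^0_k,n^1_k)$.

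Let $f^i$ be correct under $P$. Since $\{n_k=n\}\in\G_n$, inequality \eqref{eq:hell} still gives $P(Y_{n_k}>k^2)\le k^{-2}$. So the rule is error-free and decisive on $E_w$. By backward martingale convergence, $\phi^i_{n,k}=P(V_n<k\mid\G_\infty)$ almost surely. The event $E_\infty$ belongs to $\G_\infty$, so on it $\phi^i_{n,k}\to0$ almost surely as $n\to\infty$. Hence $P(E_\infty\cap\{V_{n_k}<k\})\le2^{-k}$, and $P(E_\infty\setminus E_w)=0$.

(c) Under the continuum hypothesis, the sequences $w$ can be well ordered so that each has countably many predecessors. Given a record, apply $T_w$ for the first $w$ such that the record lies in $E_w$. If there is none, give the verdict $\frac12$.

Let $\mu$ be any Borel probability on records. Choose $w=(n_k)$ with $\mu(E_\infty\cap\{V_{n_k}<k\})\le2^{-k}$ for all $k$. Then $\mu(E_\infty\setminus E_w)=0$. Outside this null set, the rule agrees with a Borel function assembled from the countably many tests $T_{w'}$ with $w'$ no later than $w$. So it is universally measurable. If $\mu$ is the law of the record when expert $i$ is correct, each of these tests equals $i$ almost everywhere on its set $E_{w'}$. The rule therefore equals $i$ almost everywhere on $E_\infty$, and it equals $\frac12$ outside $E_\infty$.
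\end{proof}

\end{document}
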